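# Rejecting advice in sender-receiver stopping games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sender-receiver stopping games of Aradhye, Flesch, Staudigl and Vermeulen, a sender observes iid states and advises an uninformed receiver when to stop. In the equilibrium they single out, the receiver obeys and the sender's optimal stopping rule is implemented. We ask how close the receiver can come to his own optimum when all Perfect Bayesian Equilibria are allowed.

For undiscounted payoffs we prove an equivalence. Every receiver can obtain in equilibrium, with a horizon linear in $T$, what he would obtain by observing the states himself for $T$ periods, if and only if the sender's optimal rule stops with probability of order $1/n$ when $n$ periods remain. This condition holds, for instance, if the sender's payoff has a finite positive derivative at the best state. Under the same condition, and for sufficiently patient players, we determine the receiver's least equilibrium loss in the discounted infinite horizon game, up to a factor that depends only on the sender. The equilibria use no commitment or public randomization, but the receiver rejects recommendations to quit at random. If he does not randomize, his loss can be larger by a power of the horizon.

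**JEL Classification:** C73; D82; D83

**Keywords:** Sender-receiver games, Stopping games, Cheap talk, Deadlines

## 1 Introduction

A decision maker and an adviser may agree on which opportunities are better and still disagree on how long to wait for a good one. Aradhye, Flesch, Staudigl and Vermeulen [2] isolate this conflict. In each period a sender sees a new state and recommends continuing or quitting. A receiver, who sees only the recommendation, decides. Both payoffs increase with the state at which he quits.

The analysis in [2] concerns *responsive* Perfect Bayesian Equilibria (PBE), in which the message affects the receiver's action at every history before the last period. For patient players and a finite horizon, the only such equilibrium is the *regular* profile: the sender recommends his own optimal stopping rule and the receiver obeys. A similar result holds in the discounted infinite horizon, among profiles with history independent continuation payoffs. The receiver's payoff function has no influence on this outcome.

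This paper asks what not seeing the states costs the receiver in the equilibrium that is *best for him*. For long horizons his best payoff is close to the largest possible one. The quantity of interest is therefore his *loss*, the shortfall from that largest payoff.

The receiver has one obvious instrument. He can stop listening at a deadline, which makes the sender less selective. However, the deadline is sometimes reached, and the receiver must then quit blindly. We show that he can keep the pressure of a deadline on the sender while avoiding almost all of its cost.

### 1.1 Our contribution

Call the sender *moderate* if his undiscounted optimal rule stops with probability of order $1/n$ when $n$ periods remain. For the finite horizon without discounting, we prove the following.

- **(i)** If the sender is moderate, then for every receiver a horizon linear in $T$ admits a PBE in which *each* player gets at least his value from observing the states and deciding alone for $T$ periods. If the sender is not moderate, this fails for some receiver with a polynomial payoff function.
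- **(ii)** Randomization is necessary. Against a moderate sender, the loss of a receiver with a pure strategy is at least of order $T^{-\omega}$, where $\omega$ depends only on the sender. For a linear sender one can take $\omega=2$. The loss in (i) can decay faster than every power of $T$.

For the infinite horizon with a discount factor $\delta$ close to $1$, we prove the following.

- **(iii)** Consider an informed receiver who may not be more selective than the sender's optimal rule. No PBE gives the receiver a smaller loss than this benchmark. If the sender is moderate, some PBE attains the benchmark up to a factor that depends only on the sender.
- **(iv)** Against a linear sender, a receiver with a pure strategy has a loss at least of order $(1-\delta)^{2/3}$. The loss in (iii) can have any exponent between $2/3$ and $1$.

The main tool is a *test period*, in which a recommendation to quit is accepted only with some probability. Each player's payoff is then an average of two continuation payoffs, but the two players use *different weights*. A long sequence of tests can make a bad continuation weigh heavily for the sender and very little for the receiver. Our equilibria contain periods in which the receiver does not listen, so they are consistent with the uniqueness theorems of [2].

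### 1.2 Related literature

The closest work is [2], from which we take the model and the regular profile. Its first footnote suggests that the non-responsive equilibria arise by adding babbling periods to responsive ones. Example 1 shows that there are others, and (i) and (ii) show that they matter.

In dynamic versions of the model of Crawford and Sobel [6], intertemporal incentives are known to improve communication; see [8, 14]. Disciplining an agent through the frequency of his reports is an idea of [11] and [14], and our sequences of tests are related to it. Random acceptance of recommendations appears in the static model of [5]. Grenadier, Malenko and Malenko [9] study advice on timing when the adviser has a persistent type, and find that the direction of his bias is decisive. The benchmark in (iii) has a similar asymmetry.

Deadlines and promised continuation values are standard instruments for a principal who can commit; see [7, 10], and [13] for a stopping problem. Our receiver cannot commit, so every rejection has to be a best reply. We build equilibria from continuation equilibria as in [1].

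Measuring a disadvantage by the number of additional draws that offsets it goes back to Bulow and Klemperer [4]. Brustle, Correa, Dütting and Verdugo [3] use this measure to compare optimal stopping with a prophet, without a strategic adviser. Asymptotics of one-player stopping values are classical; see [12]. We prove the estimates we need.

Section 2 gives the model and Section 3 the two building blocks. Sections 4 and 5 state the results for the finite and the infinite horizon. Examples are in Section 6, concluding remarks in Section 7, and proofs in Section 8 and the Appendix.

## 2 The model

### 2.1 The game

At each period $t$ a state $\theta^t$ is drawn uniformly from $[0,1]$, independently of the past. The sender observes it and sends $m_c$ or $m_q$. The receiver observes only the message, and continues or quits.

Quitting at period $t$ pays $\delta^{t-1}f(\theta^t)$ to the sender and $\delta^{t-1}g(\theta^t)$ to the receiver. Never quitting pays zero. If the horizon $T$ is finite, the receiver must quit at period $T$. The functions $f$ and $g$ are continuous and strictly increasing, with $f(0)=g(0)=0$. We normalize $f(1)=g(1)=1$ and write $\varepsilon=1-\delta$.

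### 2.2 Losses

A player with expected payoff $U$ has *loss* $1-U$. We describe a state by its *gap* $x=1-\theta$ and put
$$\phi(x)=1-f(1-x),\qquad \psi(x)=1-g(1-x),$$
$$\bar\phi(x)=\frac1x\int_0^x\phi(t)\,dt,\qquad \bar\psi(x)=\frac1x\int_0^x\psi(t)\,dt,$$
with $\bar\phi(0)=\bar\psi(0)=0$. We also use
$$A(x)=\int_0^x\big(\phi(x)-\phi(t)\big)\,dt,\qquad S(\mu)=\int_0^1\min\{\phi(t),\mu\}\,dt=\mu-A(\phi^{-1}(\mu)).$$
All these functions are continuous and strictly increasing. We write $u\asymp v$ if $u/v$ lies between two positive constants.

### 2.3 Perfect Bayesian equilibrium

As in [2], a strategy profile is a PBE if, after every history, each player's continuation strategy is a best reply. In our constructions strategies do not depend on past states, and the receiver keeps his prior after a message of probability zero. Play is then optimal after every state and every message.

A PBE with horizon $N$ extends to any longer horizon with the same payoffs. From period $N$ on, the sender always sends $m_q$ and the receiver quits after either message. We use this without further mention.

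The *pair* of a PBE with payoffs $(U_s,U_r)$ is
$$(\mu,\lambda)=(1-\delta U_s,\ 1-\delta U_r).$$
These are the losses from starting it one period from now. Thus a loss $v$ enters the pair as
$$D(v)=\varepsilon+\delta v\in[v,v+\varepsilon].$$
The *cutoff* of the PBE is $\phi^{-1}(\mu)$. The PBE is *admissible* if
$$\bar\psi(\phi^{-1}(\mu))\le\lambda\le\bar\psi(1).\tag{1}$$

## 3 Obedient periods and test periods

We build equilibria by adding periods at the front. In each of the two kinds of period below, the sender sends $m_q$ exactly when the gap is at most some number $x$. After $m_c$, quitting then costs the receiver at least $\bar\psi(1)$. So he is willing to continue whenever the continuation has $\lambda\le\bar\psi(1)$.

### 3.1 Obedient periods

Let $P$ be an admissible PBE with pair $(\mu,\lambda)$ and cutoff $x$. In an *obedient period* the sender uses this $x$, the receiver obeys, and $P$ follows after either message.

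**Proposition 1.** *The result is a PBE, with pair*
$$\mu'=D(S(\mu)),\qquad \lambda'=D\big(x\bar\psi(x)+(1-x)\lambda\big)\le\lambda+\varepsilon.$$
*If $A(x)\ge\varepsilon$, then $\mu'\le\mu$ and the new pair satisfies the first inequality of (1). In particular, the new PBE is admissible if $\delta=1$.*

*Proof.* The sender prefers quitting exactly when the gap is below $x$. The receiver's incentives are given by (1). If $A(x)\ge\varepsilon$, then $\mu'\le\mu-A(x)+\varepsilon\le\mu$, while $\lambda'\ge\bar\psi(x)$. ∎

### 3.2 Test periods

Let $P_c$ and $P_q$ be PBEs with pairs $(\mu_c,\lambda_c)$ and $(\mu_q,\lambda_q)$, where $\lambda_c,\lambda_q\le\bar\psi(1)$. Put $x=\bar\psi^{-1}(\lambda_q)$ and suppose that $\mu_q<\mu_c<\phi(x)$.

In a *test period* the sender uses this $x$. After $m_c$ the receiver continues, and $P_c$ follows. After $m_q$ he quits with probability
$$\eta=\frac{\mu_c-\mu_q}{\phi(x)-\mu_q}\in(0,1),$$
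and otherwise $P_q$ follows.

**Proposition 2.** *The result is a PBE. With $\pi=A(x)/(\phi(x)-\mu_q)$, its pair is*
$$\mu'=D\big((1-\pi)\mu_c+\pi\mu_q\big),\qquad \lambda'=D\big((1-x)\lambda_c+x\lambda_q\big).$$

*Proof.* After $m_q$ the receiver is indifferent, because $\bar\psi(x)=\lambda_q$. This also gives the formula for $\lambda'$.

At gap $t$, the sender loses $\mu_c$ from $m_c$, and from $m_q$ he loses
$$\eta\phi(t)+(1-\eta)\mu_q=\mu_c-\eta\big(\phi(x)-\phi(t)\big).$$
So his strategy is optimal. His expected loss is $\mu_c-\eta A(x)=\mu_c-\pi(\mu_c-\mu_q)$. ∎

## 4 The receiver's best PBE, finite horizon

In this section $\delta=1$. Let $s_n$ be the sender's least loss if he decides alone for $n$ periods. Let $r_n$ be the receiver's least loss if he observes the states and decides alone for $n$ periods. Then $s_0=r_0=1$ and
$$s_{n+1}=S(s_n),\qquad r_{n+1}=\int_0^1\min\{\psi(t),r_n\}\,dt.$$
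With $n$ further periods to come, the sender's optimal rule stops with probability $x_n=\phi^{-1}(s_n)$. We have $1>x_1>x_2>\cdots$. In the notation of [2], $x_n=1-\beta^1(n+1)$.

**Definition 1.** The function $f$ is *moderate* if $0<\inf_{n\ge1}nx_n\le\sup_{n\ge1}nx_n<\infty$.

By Lemma 9, $f$ is moderate whenever $\phi(x)\asymp x^a$ for some $a>0$. This includes every $f$ with a finite positive derivative at $1$.

Let $\ell_T$ be the infimum of the receiver's loss over all PBEs with horizon $T$. Put $\gamma=g^{-1}\big(\int_0^1g\big)\in(0,1)$.

**Theorem 3.** *Let $\delta=1$. For any $f$, the following statements are equivalent.*

1. *$f$ is moderate.*
2. *There is a constant $C$, depending only on $f$, with the following property. For every $g$ and every $T\ge1$, the game with any horizon*
$$N\ge C\big(1+\log(1/\gamma)\big)\,T$$
*has a PBE in which the sender loses at most $s_T$ and the receiver loses at most $r_T$.*
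3. *For every positive integer $b$, the receiver with $g(\theta)=1-(1-\theta)^b$ has $\ell_T=O(r_T)$ as $T\to\infty$.*

Statement 2 places no restriction on $g$ beyond those of the model. Without randomization by the receiver, it fails for every moderate sender.

**Theorem 4.** *Let $\delta=1$. In every PBE with horizon $T$ in which the receiver's strategy is pure, he loses at least*
$$r_1\prod_{n=1}^{T-1}(1-x_n).$$
*If $f$ is moderate, the product is at least $T^{-\omega}$ for some $\omega$ depending only on $f$. If $f(\theta)=\theta$, it is at least $6/((T+1)(T+2))$.*

## 5 The receiver's best PBE, infinite horizon

Now let $\delta<1$. The sender's optimal rule is stationary. It stops when the gap is at most $\xi$, where $\phi(\xi)=D(S(\phi(\xi)))$. Equivalently,
$$\delta A(\xi)=\varepsilon\big(1-\phi(\xi)\big).\tag{2}$$
In the notation of [2], $\xi=1-\beta$.

Let $R(x)$ be the receiver's loss from stopping at the first gap below $x$. It solves $R(x)=x\bar\psi(x)+(1-x)D(R(x))$, so
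$$R(x)=\frac{\varepsilon(1-x)+x\bar\psi(x)}{\varepsilon(1-x)+x}.$$
His loss in the regular profile is $R(\xi)$. Define
$$R^*=\min_{\xi\le x\le1}R(x).$$
If the sender's optimal rule is at least as selective as the receiver's, then $R^*$ is the least loss of a fully informed receiver. Let $\ell(\delta)$ be the infimum of the receiver's loss over all PBEs.

**Theorem 5.** *For all $f$, $g$ and $\delta\in(0,1)$, we have $\ell(\delta)\ge R^*$. If $f$ is moderate, there is a constant $C$, depending only on $f$, such that for every $g$*
$$R^*\le\ell(\delta)\le C R^*$$
*for all $\delta$ sufficiently close to $1$. How close may depend on $f$ and $g$.*

**Theorem 6.** *Let $f(\theta)=\theta$. For every $g$ there is $k>0$ such that the following holds for $\delta$ sufficiently close to $1$. In every PBE in which the receiver's strategy is pure, he loses at least $k\varepsilon^{2/3}$.*

## 6 Examples

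**Example 1.** Let $\delta=1$, $f(\theta)=\theta$ and $g(\theta)=1-(1-\theta)^2$. Let $P_c$ be the equilibrium of the one-period game, with pair $(1/2,1/3)$. Let $P_q$ be the regular profile with horizon $2$, with pair $(3/8,5/24)$.

A test period gives a PBE with horizon $3$, in which
$$x=\sqrt{5/8}\approx0.791,\qquad \eta\approx0.301,\qquad \pi\approx0.752.$$
The receiver puts more weight on the good continuation than the sender does. The sender's loss lies strictly between $s_2$ and $s_1$. So this PBE is not a regular profile with babbling periods added.

**Example 2.** Let $\phi(x)\asymp x^a$ and $\psi(x)\asymp x^b$ with $a,b>0$. By Theorem 3 and Lemma 9, $\ell_T\asymp T^{-b}$, whatever the value of $a$.

In the infinite horizon, (2) and Lemma 9 give $\xi\asymp\varepsilon^{1/(1+a)}$. Theorem 5 and estimate (8) below then give
$$R(\xi)\asymp\varepsilon^{\min\{a,b\}/(1+a)},\qquad \ell(\delta)\asymp\varepsilon^{b/(1+\max\{a,b\})}.$$
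So the regular profile has the optimal order of loss exactly when $b\le a$. For $f(\theta)=\theta$ and $b>2$, the orders of the receiver's loss are as follows.

| | Horizon $T$, undiscounted | Infinite horizon |
|---|---|---|
| Regular profile | at least $T^{-2}$ | $\varepsilon^{1/2}$ |
| Any PBE with a pure receiver | at least $T^{-2}$ | at least $\varepsilon^{2/3}$ |
| Best PBE | $T^{-b}$ | $\varepsilon^{b/(b+1)}$ |
| Informed receiver | $T^{-b}$ | $\varepsilon^{b/(b+1)}$ |

**Example 3.** Let $\psi(x)=e^{1-1/x}$. Stopping at the first gap below $T^{-1/2}$ shows that $r_T\le2e^{1-\sqrt T}$. Against any moderate sender, Theorem 3 therefore gives $\ell_T\le e^{-k\sqrt T}$ for some $k>0$ and all large $T$. By Theorem 4, pure strategies achieve only a polynomial rate.

If instead $\phi(x)=e^{1-1/x}$, then $A\le\phi$ decays faster than every power of $x$. By Lemma 9.2 this sender is not moderate.

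## 7 Concluding remarks

Against a moderate sender and without discounting, the receiver's lack of information costs him only a constant factor in time, provided the right equilibrium is played. With discounting, one further limit remains: he cannot do better than an informed receiver who is no more selective than the sender.

Our constants are not optimized, and we do not determine the exact best equilibrium payoff. We prove that moderation is necessary only for the finite horizon result. The equilibria also rely on exact indifference of the receiver, and it would be interesting to know what survives when $g$ is his private information.

## 8 The proofs

### 8.1 Two lemmas

The first lemma underlies all lower bounds. Fix a PBE, and call a message history *reached* if play arrives at it with positive probability.

The sender's continuation payoff is a best reply value against a strategy that depends only on messages. Since states are independent, it depends only on the message history. The receiver's continuation payoff is a conditional expectation given that history. So every reached history has a pair, defined as in Section 2.3.

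**Lemma 7.** *At a reached history with pair $(\mu,\lambda)$, one of the following holds.*

- **(a)** *The receiver quits for sure, and $(\mu,\lambda)=(D(\bar\phi(1)),D(\bar\psi(1)))$.*
- **(b)** *There are a reached successor with pair $(\mu',\lambda')$ and a number $x\in\{0,\phi^{-1}(\mu')\}$ such that*
$$\lambda\ge D\big(x\bar\psi(x)+(1-x)\lambda'\big).$$
*If the receiver's strategy is pure, then also $\mu=D(\mu'-A(x))$.*

*Moreover, if $\delta=1$ and the horizon is finite, then $(\mu,\lambda)=(\mathbb E\bar\phi(Z),\mathbb E\bar\psi(Z))$ for some random variable $Z$ with values in $(0,1]$.*

*Proof.* Call a message *used* if it has positive probability at the history. If the receiver quits for sure after every used message, then (a) holds.

Suppose that he continues with positive probability after every used message. Then continuing is optimal after each of them, so $\lambda$ is $D$ applied to an average of the successors' values $\lambda'$. Take the successor with the smallest value, and $x=0$. A pure receiver continues for sure in this case. Optimality for the sender then forces all used messages to have the same $\mu'$, and $\mu=D(\mu')$.

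In the remaining case both messages are used. One leads to quitting for sure. The other leads to quitting with probability $\eta<1$, and otherwise to a pair $(\mu',\lambda')$. At gap $t$ the sender compares $\phi(t)$ with $\eta\phi(t)+(1-\eta)\mu'$. Up to a null set, he therefore sends the first message exactly when $t<x=\phi^{-1}(\mu')$. Continuing is optimal after the second message, so (b) holds with equality. For a pure receiver $\eta=0$, and so $\mu=D(S(\mu'))$.

For the last statement, suppose that the two messages have different quitting probabilities. The sender's gain from the message with the higher one is then strictly decreasing in the gap. So at every reached history, the probability of quitting is almost everywhere a nonincreasing step function of the gap. Summing over the histories from the given one on, the gap at which the game ends has a nonincreasing step density. It is therefore a mixture of uniform distributions on intervals $[0,Z]$. ∎

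The second lemma is the main construction. It says that equilibrium play can imitate an informed receiver who stops at gaps below $Ky$, at a speed reduced by a constant factor.

Let $f$ be moderate. Lemma 9 provides constants $L\ge2$, $K=2L^2$ and $\kappa\in(0,1)$ such that, for all $x\in(0,1]$,
$$A(x/L)\le\tfrac12A(x),\qquad \phi(x)-\phi(x/L)\ge\frac{A(x)}{2x},\tag{3}$$
$$A(x)\le(1-\kappa)\,x\,\big(\phi(x)-\phi(x/K)\big).\tag{4}$$
In particular,
$$S(\phi(y))=\phi(y)-A(y)\ge\phi(y/L)\qquad\text{for }y\le1/2.\tag{5}$$
Put $\alpha=1/(8L^2)$, $h=\kappa^2/4$ and $c=\alpha h\kappa/2$. These constants depend only on $f$.

**Lemma 8.** *Let $f$ be moderate, $0<y\le1/(2K)$ and $0\le\varepsilon\le A(y/L^2)$. Put $\lambda_*=\bar\psi(Ky)$. Let $P_0$ be an admissible PBE with pair $(\mu_0,\lambda_0)$, horizon $N_0\le\infty$ and cutoff in $[y/L,y]$.*

*Then for every integer $J\ge0$ there is an admissible PBE with horizon at most $N_0+2J$, with cutoff in $[y/L^2,y]$, and with*
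$$\lambda\le\lambda_*+(1-cy)^J(\lambda_0-\lambda_*)^++\frac{2\varepsilon}{cy}.$$

*Proof.* Put $\nu=\phi(y/L)$ and $w=\nu-\phi(y/L^2)$. By (3), $A(y/L)\le yw$. Define
$$B_0=(\lambda_0-\lambda_*)^+,\qquad B_{j+1}=(1-cy)B_j+2\varepsilon.$$
Let $Q(j)$ be the following statement: for every $d\in(0,1]$ there is an admissible PBE, with horizon at most $N_0+2j$, whose pair satisfies
$$\nu-dw\le\mu\le\phi(y),\qquad \lambda\le\lambda_*+B_j\,d^{-\alpha}.$$
Every such PBE has its cutoff in $[y/L^2,y]$, and $Q(J)$ with $d=1$ implies the lemma. If one of these PBEs, for some $j\le J$, has $\lambda\le\lambda_*$, then the lemma holds as well. So we assume that all of them have $\lambda>\lambda_*$.

The PBE $P_0$ proves $Q(0)$. Assume $Q(j)$ with $j<J$, and fix $d$. If $\lambda_*+B_{j+1}d^{-\alpha}\ge\lambda_0$, we use $P_0$ again. Otherwise it suffices to find a PBE that satisfies the bounds on $\mu$, the first inequality of (1), and
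$$\lambda\le\lambda_*+(1-cy)B_jd^{-\alpha}+2\varepsilon.\tag{6}$$
Indeed, the right side of (6) is at most $\lambda_*+B_{j+1}d^{-\alpha}<\lambda_0\le\bar\psi(1)$, which gives the second inequality of (1).

We will use Bernoulli's inequality in the form
$$(1+u)^{-\alpha}\le1-\frac{\alpha u}{1+u}\qquad(u>-1).$$

**Step 1: the case $d>1/2$.** Take the PBE that $Q(j)$ provides for $d-y$, and add an obedient period. Its cutoff $x$ lies in $[y/L^2,y]$, so $A(x)\ge\varepsilon$. By Proposition 1, the new pair $(\mu',\lambda')$ has $\mu'\le\phi(y)$ and satisfies the first inequality of (1). Also,
$$\mu'\ge S\big(\nu-(d-y)w\big)\ge\nu-(d-y)w-A(y/L)\ge\nu-dw.$$
Since $\bar\psi(x)\le\lambda_*$ and $d-y\ge(1-2y)d$,
$$\lambda'-\lambda_*\le(1-y/L^2)(1-2y)^{-\alpha}B_jd^{-\alpha}+\varepsilon.$$
As $y\le1/4$, we have $(1-2y)^{-\alpha}\le1+4\alpha y=1+y/(2L^2)$. So the coefficient of $B_jd^{-\alpha}$ is at most $1-y/(2L^2)\le1-cy$. This proves (6).

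**Step 2: the case $d\le1/2$, choice of continuations.** Let $P_q$ be the PBE that $Q(j)$ provides for $(1+h)d$. Put $x=\bar\psi^{-1}(\lambda_q)$. Then $x>Ky$, so $\mu_q\le\phi(y)\le\phi(x/K)$. By (4),
$$\pi=\frac{A(x)}{\phi(x)-\mu_q}\le(1-\kappa)x.$$
Put $h'=h\pi/(1-\pi)$. Then
$$h'\le\kappa/4,\qquad (1-x)h'\le(1-\kappa)hx,\qquad (1-\pi)(1-h')+\pi(1+h)=1.$$
Let $P_c$ be the PBE that $Q(j)$ provides for $(1-h')d$.

If $\mu_q\ge\mu_c$, then $P_q$ itself does the job. Indeed, $\mu_q\ge\nu-dw$, and (6) follows from $(1+h)^{-\alpha}\le1-\alpha h/2\le1-cy$.

**Step 3: the test.** Suppose that $\mu_q<\mu_c$. Since $\mu_c\le\phi(y)<\phi(x)$, Proposition 2 applies. By the choice of $h'$, the new pair satisfies
$$\nu-dw\le\mu'\le\phi(y)+\varepsilon.$$
For the receiver,
$$\begin{aligned}
(1-x)(1-h')^{-\alpha}+x(1+h)^{-\alpha}
&\le1+\alpha\Big[\frac{(1-x)h'}{1-h'}-\frac{xh}{1+h}\Big]\\
&\le1-\alpha hx\Big[\frac1{1+h}-\frac{1-\kappa}{1-\kappa/4}\Big]\\
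&\le1-cx.
\end{aligned}$$
The last line uses $1/(1+h)\ge1-\kappa/4$ and $(1-\kappa)/(1-\kappa/4)\le1-3\kappa/4$. Since $x\ge y$, we obtain
$$\lambda_*<\lambda'\le\lambda_*+(1-cy)B_jd^{-\alpha}+\varepsilon.$$
By (3), $\phi(Ly)-\phi(y)\ge A(Ly)\ge\varepsilon$. So the new cutoff is at most $Ly\le Ky$, and the new PBE is admissible. If $\mu'\le\phi(y)$, we are done.

If $\mu'>\phi(y)$, add one obedient period, with resulting pair $(\mu'',\lambda'')$. By (3), $A(y)\ge4\varepsilon$. Together with (5), this gives
$$\nu\le S(\phi(y))\le\mu''\le\mu'-A(y)+\varepsilon\le\phi(y).$$
By Proposition 1, the first inequality of (1) is preserved and $\lambda''\le\lambda'+\varepsilon$. So (6) holds.

In every case at most two periods were added. This proves $Q(j+1)$. ∎

### 8.2 The proof of Theorem 3

Here $\delta=1$, so pairs are losses. For the receivers in statement 3 we have $\psi(x)=x^b$, and $r_T\asymp T^{-b}$ by Lemma 9.4. Hence statement 2 implies statement 3. The other two implications are Claims 1 and 2.

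**Claim 1.** *Statement 1 implies statement 2.*

*Proof.* Put
$$y_0=\min\{x_1,1/(2K)\},\qquad y_i=y_0L^{-i},\qquad \zeta_0=1,\qquad \zeta_{i+1}=2Ky_i.$$
Then $y_i\ge c_1\zeta_i$ for all $i$, where $c_1=\min\{y_0,1/(2KL)\}$. The *level* of a number $\rho\in(0,r_1]$ is the index $i$ with $\zeta_{i+1}<\bar\psi^{-1}(\rho)\le\zeta_i$.

Define $\rho_0=r_1$ and
$$\rho_{k+1}=\rho_k-cy_i\big(\rho_k-\bar\psi(Ky_i)\big),\qquad\text{where }i\text{ is the level of }\rho_k.$$
This sequence is positive and decreasing, so its levels are nondecreasing. We show that it falls quickly to $r_T$, and then that equilibria can follow it.

**Step 1.** With $c_2=cc_1$, for all $k$ and all $u\in[0,1]$,
$$\rho_{k+1}-\bar\psi(u)\le(1-c_2u)\big(\rho_k-\bar\psi(u)\big).\tag{7}$$

Let $i$ be the level of $\rho_k$, and put $\zeta=\bar\psi^{-1}(\rho_k)$ and $z=Ky_i$. Then $z<\zeta/2$. The function $\Gamma(u)=\int_0^u(\rho_k-\psi(t))\,dt$ is concave and vanishes at $0$ and $\zeta$. Hence
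$$\Gamma(z)\ge\min\{z/\zeta,\,1-z/\zeta\}\max\Gamma\ge(z/\zeta_i)\max\Gamma.$$
It follows that $\rho_k-\rho_{k+1}=(cy_i/z)\Gamma(z)\ge c_2\Gamma(u)$ for every $u$. This is (7).

**Step 2.** The first index $k^*$ with $\rho_{k^*}\le r_T$ satisfies
$$k^*\le T\big(1+c_2^{-1}(1+\log(1/\gamma))\big).$$

Suppose that $\rho_k\le r_n$, where $n\ge1$. Put $u=\psi^{-1}(r_n)\in(0,1-\gamma]$. Then
$$r_{n+1}-\bar\psi(u)=(1-u)\big(r_n-\bar\psi(u)\big).$$
By (7), $\rho_{k+j}\le r_{n+1}$ as soon as $(1-c_2u)^j\le1-u$. Since
$$\frac1u\log\frac1{1-u}\le1+\log\frac1{1-u}\le1+\log\frac1\gamma,$$
this holds for $j=\lceil c_2^{-1}(1+\log(1/\gamma))\rceil$. Summing over $n<T$ proves the bound.

**Step 3.** There is an admissible PBE with $\lambda\le r_T$ and horizon at most $2k^*+C_1T$, where $C_1$ depends only on $f$.

Split the indices $0,\dots,k^*-1$ into maximal blocks of constant level. Start with the equilibrium of the one-period game. It is admissible, with cutoff $x_1\ge y_0$ and $\lambda=\rho_0$.

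Consider a block of level $i$ that starts at $k$ and has length $J$. Suppose that we have an admissible PBE with cutoff at least $y_i/L$ and with $\lambda\le\rho_k$. Add obedient periods until the cutoff is at most $y_i$. This preserves admissibility and does not increase $\lambda$. By (5), the resulting cutoff lies in $[y_i/L,y_i]$.

Now apply Lemma 8 with $y=y_i$. It gives an admissible PBE with $\lambda\le\rho_{k+J}$ and cutoff at least $y_i/L^2=y_{i+1}/L$. So we can proceed to the next block.

The applications of Lemma 8 add at most $2k^*$ periods in total. It remains to count the other obedient periods. After $n$ consecutive obedient periods the sender's loss is at most $S^n(1)=s_n$, so the cutoff is at most $x_n$. By moderation, a block of level $i$ needs $O(1/y_i)$ of them.

For $k<k^*$ we have $\rho_k>r_T\ge\bar\psi(1/T)$, by Lemma 9.4. So every level that occurs has $y_i\ge c_1\zeta_i>c_1/T$. The $y_i$ form a geometric sequence, so the total is $O(T)$, with a constant depending only on $f$.

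**Step 4.** Add $T$ more obedient periods. The receiver's loss does not increase, and the sender's loss is now at most $s_T$. By Steps 2 and 3, the horizon is as required. ∎

**Claim 2.** *Statement 3 implies statement 1.*

*Proof.* By assumption, $\ell_N=O(N^{-b})$ when $\psi(x)=x^b$.

**Step 1: $\sup_n nx_n<\infty$.** Take $b=1$ and a PBE with horizon $N$. At every reached history the sender loses at least $s_N$. So in Lemma 7(b), either $x=0$ or $x\ge x_N$. By backward induction, $\lambda\ge\bar\psi(x_N)=x_N/2$ at every reached history. Hence $x_N\le2\ell_N=O(1/N)$.

**Step 2: a small loss for the receiver makes the sender selective.** By Step 1, we can take $M$ and $p$ as in Lemma 9.2. Let $b=p-1$ and $\psi(x)=x^b$. Fix $n$ and put
$$v=1/n,\qquad \rho=\frac{v^b}{(b+1)M^2}.$$
We show that, at a reached history of any finite horizon PBE, $\lambda\le\rho$ implies $\mu\le s_n$.

We have $\bar\phi'(z)=A(z)/z^2$. Put $a_0=A(v)/v^p$. By Lemma 9.2, $\bar\phi'(z)\le Ma_0z^{b-1}$ for $z\ge v$, and $\bar\phi'(z)\ge a_0z^{b-1}/M$ for $z\le v$. Integrating, and using $M\ge1$, we get for all $z\in(0,1]$
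$$\bar\phi(z)-\bar\phi(v)\le\frac{a_0}{b}\Big(Mz^b-\frac{v^b}{M}\Big).$$
Let $Z$ be as in Lemma 7. The inequality $\lambda\le\rho$ says that $\mathbb EZ^b\le v^b/M^2$. Taking expectations gives $\mu\le\bar\phi(1/n)\le s_n$, by Lemma 9.4.

**Step 3: $\inf_n nx_n>0$.** We show by induction that, at a reached history with $k$ periods left,
$$\lambda\ge(1-x_1)(1-x_n)^k\rho.$$
In case (a) of Lemma 7, $\lambda=1/(b+1)\ge\rho$. In case (b), $\lambda\ge(1-x)\lambda'$. Here $x\le x_1$, because $\mu'\le\bar\phi(1)=s_1$ by the last statement of Lemma 7. This settles the case $\lambda'>\rho$. If $\lambda'\le\rho$, then $x\le x_n$ by Step 2, and the induction hypothesis applies.

Take $N=\lceil1/x_n\rceil\le2/x_n$. Since $(1-x)^{1/x}$ is decreasing,
$$\ell_N\ge(1-x_1)^{1+2/x_1}\rho.$$
The right side is a positive constant times $n^{-b}$, whereas $\ell_N=O(N^{-b})=O(x_n^b)$. So $nx_n$ is bounded away from zero. ∎

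### 8.3 The proof of Theorem 4

We claim that at each reached history there is an $n\ge1$, at most the number of periods left, such that
$$\mu=s_n,\qquad \lambda\ge r_1\prod_{k=1}^{n-1}(1-x_k).$$
We use backward induction and Lemma 7. Case (a) gives $n=1$. In case (b), let the successor have index $n$. If $x=0$, the index stays $n$. If $x=x_n$, it becomes $n+1$. This proves the first statement.

Next, $1-x_n\ge(1-x_1)^{x_n/x_1}$ and $\sum_{n<T}1/n\le2\log T$. For moderate $f$, these give the bound $T^{-\omega}$.

For $f(\theta)=\theta$ we have $x_1=1/2$ and $x_{n+1}=x_n-x_n^2/2$. So $1/x_{n+1}\ge1/x_n+1/2$, and $x_n\le2/(n+3)$. The product is then at least
$$\prod_{n=1}^{T-1}\frac{n+1}{n+3}=\frac6{(T+1)(T+2)}.\qquad∎$$

### 8.4 The proof of Theorem 5

**Claim 3.** *In every PBE the receiver loses at least $R^*$.*

*Proof.* Write $\lambda=D(v)$ at a reached history, so that $v$ is the receiver's loss there. In case (a) of Lemma 7, $v=R(1)\ge R^*$.

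In case (b), the sender cannot do better than under his optimal rule, so $\mu'\ge\phi(\xi)$. Thus $x=0$ or $x\ge\xi$. As $R(0)=1$, we have $R(x)\ge R^*$ either way. With $\lambda'=D(v')$,
$$\begin{aligned}
v&\ge x\bar\psi(x)+(1-x)D(v')\\
&=R(x)+\delta(1-x)\big(v'-R(x)\big)\\
&\ge R^*+\delta(1-x)(v'-R^*).
\end{aligned}$$
So the supremum of $(R^*-v)^+$ over reached histories is at most $\delta$ times itself. Hence it is zero. ∎

**Claim 4.** *If $f$ is moderate and $\delta$ is close to $1$, then $\ell(\delta)\le CR^*$ with $C=\max\{4KL^3,\,8K/c\}$.*

*Proof.* **Step 1: estimates.** Let $\delta\to1$. By (2), $\xi\to0$ and $A(\xi)/\varepsilon\to1$. Since $A(\xi)\le\xi\phi(\xi)$, also $\varepsilon/\xi\to0$. Once $\varepsilon\le\xi$, the formula for $R$ gives
$$\tfrac14\Big(\frac\varepsilon x+\bar\psi(x)\Big)\le R(x)\le\frac\varepsilon x+\bar\psi(x)\qquad\text{for }\xi\le x\le\tfrac12.\tag{8}$$
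In particular, $R^*\le R(\xi)\to0$. Let $x^*\ge\xi$ attain $R^*$. As $R\ge\bar\psi$, we have $x^*\to0$.

Put $y=x^*/K$ and $\lambda^{\rm reg}=D(R(\xi))$. Take $\delta$ so close to $1$ that
$$\varepsilon\le\xi,\qquad \varepsilon\le2A(\xi),\qquad x^*\le1/2,\qquad \phi(y)+\lambda^{\rm reg}\le\bar\psi(1).$$
The regular profile has the pair $(\phi(\xi),\lambda^{\rm reg})$, which then satisfies (1). By the one-shot deviation principle, it is a PBE.

If $y\le L^3\xi$, then (8) gives $R(\xi)\le4KL^3R^*$, and we are done. So assume $y>L^3\xi$. By (3), $A(y/L^2)\ge2A(\xi)\ge\varepsilon$.

**Step 2: a starting equilibrium.** In a *silent period* the sender always sends $m_c$, the receiver continues after either message, and the continuation does not depend on the message. Adding one to a PBE with $\lambda\le\bar\psi(1)$ gives a PBE with pair $(D(\mu),D(\lambda))$.

Add silent periods to the regular profile until $\mu\ge\phi(y/L)$ for the first time. Each of them raises $\mu$ by at most $\varepsilon$, and $\varepsilon\le A(y)\le\phi(y)-\phi(y/L)$ by (5). So $\mu\le\phi(y)$ throughout.

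After $n$ silent periods we have $1-\mu\le\delta^n$ and $1-\lambda=\delta^n(1-\lambda^{\rm reg})$. Hence $\lambda\le\mu+\lambda^{\rm reg}\le\bar\psi(1)$ throughout. We obtain a PBE $P_0$ with cutoff in $[y/L,y]$ and $\lambda_0\le\bar\psi(1)$.

**Step 3: conclusion.** If $\lambda_0\le\bar\psi(x^*)$, then $\ell(\delta)\le\lambda_0\le R^*$. Otherwise $P_0$ is admissible. Lemma 8 with $J\to\infty$, followed by (8), gives
$$\ell(\delta)\le\bar\psi(x^*)+\frac{2K\varepsilon}{c\,x^*}\le\frac{8K}{c}R^*.\qquad∎$$

### 8.5 The proof of Theorem 6

Here $\phi(x)=x$ and $A(x)=x^2/2$. Define $W(\mu)=\mu^2/(1-\mu)$ for $\mu\le1/2$, and $W(\mu)=1/2$ otherwise. The function $W$ is $3$-Lipschitz. Since $(1-x/2)^2\le1-x+x^2/2$, it satisfies
$$W(x-x^2/2)\le(1-x)W(x)\qquad\text{for }x\le1/2.\tag{9}$$
Put $k_0=\min\{1/4,\ \bar\psi(1/2)/2\}$. Fix a PBE in which the receiver's strategy is pure.

**Step 1.** At every reached history, $\lambda\ge k_0W(\mu)$.

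Write $\mu=D(u)$ and $\lambda=D(v)$. Then $W(\mu)\le\delta W(u)+4\varepsilon$, so
$$k_0W(\mu)-\lambda\le\delta\big(k_0W(u)-v\big).$$
In case (a) of Lemma 7, and in case (b) with $x>1/2$, we have $v\ge k_0$. The right side is then negative.

In case (b) with $x\le1/2$, we have $u=\mu'-x^2/2$ with $x\in\{0,\mu'\}$. By (9),
$$k_0W(u)-v\le(1-x)\big(k_0W(\mu')-\lambda'\big).$$
So the supremum of $(k_0W(\mu)-\lambda)^+$ over reached histories is at most $\delta$ times itself. Hence it is zero.

**Step 2.** Let $\rho$ be the infimum of $\lambda$ over reached histories, and suppose that $\rho<k_0$. At a history with $\lambda<k_0$, case (b) holds with $x\le1/2$. So $\lambda'\le2\lambda$, and Step 1 gives $k_0x^2\le2\lambda$. Therefore
$$\lambda\ge\varepsilon+\delta\big(1-\sqrt{2\lambda/k_0}\big)\rho.$$
Letting $\lambda$ tend to $\rho$, we obtain $\varepsilon(1-\rho)\le\rho\sqrt{2\rho/k_0}$.

So, whether or not $\rho<k_0$, we have $\rho\ge k_1\varepsilon^{2/3}$ for some $k_1>0$ that depends only on $g$. The receiver loses at least $\rho-\varepsilon$, which exceeds $\frac12k_1\varepsilon^{2/3}$ for small $\varepsilon$. ∎

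## Appendix: Auxiliary lemma

The numbers $s_n$, $r_n$ and $x_n$ refer to the undiscounted one-player problems of Section 4.

**Lemma 9.** *The following statements hold.*

1. *For $0\le x'<x\le1$,*
$$x'\big(\phi(x)-\phi(x')\big)\le A(x)-A(x')\le x\big(\phi(x)-\phi(x')\big).$$
*Consequently, $(1-x_n)A(x_n)\le A(x_{n+1})\le(1-x_{n+1})A(x_n)$.*
2. *If $\sup_n nx_n<\infty$, then there are $M\ge1$ and an integer $p\ge2$ such that $A(v)\le M(v/x)^pA(x)$ for $0<x\le v\le1$.*
3. *If $f$ is moderate, then (3) and (4) hold for some $L\ge2$, $K=2L^2$ and $\kappa\in(0,1)$.*
4. *We have $s_n\ge\bar\phi(1/n)$ and $r_n\ge\bar\psi(1/n)$. If $\phi(x)\asymp x^a$ with $a>0$, then $s_n\asymp n^{-a}$, $A(x)\asymp x^{1+a}$, and $f$ is moderate. If $\psi(x)\asymp x^b$ with $b>0$, then $r_n\asymp n^{-b}$.*

*Proof.* **[1]** Integration by parts gives $A(x)=\int_0^xt\,d\phi(t)$, which implies the first two inequalities. For the other two, use $\phi(x_n)-\phi(x_{n+1})=A(x_n)$.

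**[2]** Suppose that $x_n\le C_0/n$ for all $n$, and let $0<x\le\min\{x_1/2,1/4\}$. Let $i$ be the last index with $x_i\ge2x$, and $n$ the first with $x_n\le x$. Then $n-1\le C_0/x$. By [1],
$$\frac{A(x)}{A(2x)}\ge\prod_{k=i}^{n-1}(1-x_k)\ge(1-x_1)(1-2x)^{C_0/x}\ge(1-x_1)e^{-4C_0}.$$
By continuity and positivity of $A$, the ratio $A(2x)/A(x)$ is therefore bounded on $(0,1/2]$. Iterating this bound proves the statement.

**[3]** Suppose that $c_0/n\le x_n\le C_0/n$ for all $n$. Choose an integer $j\ge2$ with $c_0(1/2+\dots+1/j)\ge\log2$. For $x\in(0,1]$, put $i=\lceil C_0/x\rceil$, so that $x_i\le x$. By [1],
$$A(x_{ji})\le A(x_i)\exp\Big(-c_0\sum_{k=i+1}^{ji}\frac1k\Big)\le\tfrac12A(x).$$
Also $x_{ji}\ge c_0x/(j(C_0+1))$. So the first inequality of (3) holds with $L=\max\{2,\,j(C_0+1)/c_0\}$. The second follows from the first and [1].

With $K=2L^2$ we have $A(x/K)\le A(x/2)/4$. Apply [1] on $[x/2,x]$ and on $[x/K,x/2]$. This gives
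$$\begin{aligned}
x\big(\phi(x)-\phi(x/K)\big)&\ge A(x)-A(x/2)+2\big(A(x/2)-A(x/K)\big)\\
&\ge A(x)+\tfrac12A(x/2).
\end{aligned}$$
By [2], the right side is at least $\big(1+1/(2^{p+1}M)\big)A(x)$. This proves (4).

**[4]** Under any stopping rule with horizon $n$, the selected gap has a density bounded by $n$. This gives the two lower bounds.

For $\phi(x)=x^a$ we have $s_{n+1}=s_n\big(1-\frac a{1+a}s_n^{1/a}\big)$. Hence $s_{n+1}^{-1/a}\ge s_n^{-1/a}+1/(1+a)$, and so
$$\frac{n^{-a}}{1+a}\le s_n\le\Big(\frac{1+a}n\Big)^a.$$
In general, $s_n$ is the minimum of the expectation of $\phi$ over stopping rules. So $\phi(x)\asymp x^a$ implies $s_n\asymp n^{-a}$, and then $x_n\asymp1/n$. The same argument applies to $r_n$.

Finally, [1] gives $tx\big(\phi(x)-\phi(tx)\big)\le A(x)\le x\phi(x)$ for $t\in(0,1)$. A small fixed $t$ yields $A(x)\asymp x^{1+a}$. ∎
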